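\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\title{A short proof of the local convergence of inexact\\
Newton-like methods under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the local convergence theorem of
Ferreira and Gon\c calves for inexact Newton-like methods, with the same
hypotheses, radius and contraction factor. The main observation is that the
majorant condition remains true when the distance to the solution is replaced
by any larger radius. The estimates can therefore be made at a fixed radius,
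and the study of the scalar Newton iteration, on which earlier proofs rest, is
not needed.\\

\noindent
\textsc{AMSC}: 49M15, 65H10, 90C30.
\end{abstract}

\section{Introduction}\label{sec:int}

Consider the equation $F(x)=0$, where $F:\Omega\to\mathbb{R}^n$ is
continuously differentiable on an open set $\Omega\subseteq\mathbb{R}^n$. An
inexact Newton-like method departs from Newton's method in two ways: it
replaces $F'(x_k)$ by an invertible approximation $B_k$, and it tolerates a
residual $r_k$ in the linear system. Its iterates satisfy
\[
x_{k+1}=x_k+S_k,\qquad B_kS_k=-F(x_k)+r_k,\qquad
\|P_kr_k\|\le\theta_k\|P_kF(x_k)\|,
\]
with preconditioners $P_k$ and forcing terms $\theta_k$. The case
$B_k=F'(x_k)$, $P_k=I$ is due to Dembo, Eisenstat and Steihaug \cite{DES}.
Ypma \cite{Y} studied an affine invariant control of the residual, and the
general scheme is due to Morini \cite{M}.

An explicit convergence radius requires quantitative information on the
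continuity of $F'$. Chen and Li \cite{CL} obtained one under the generalized
Lipschitz condition of Wang \cite{W}. Ferreira and Gon\c calves
\cite[Theorem~4]{FG} obtained one in terms of a scalar majorant function $f$,
in the manner of \cite{F09}, and theirs is the theorem considered here. Later
work weakens or refines the majorant condition \cite{AG,F11,G}, and treats
least squares problems \cite{FGO,G}, Riemannian manifolds \cite{BF} and
constrained systems \cite{GO}.

The proof in \cite{FG} and its later versions in \cite{BF,FGO,G,GO} share one
plan. They bound the inverse of $F'$, the linearization error and the length
of the Newton step, each at the current distance $\|x_k-x_*\|$ from the
solution. These bounds are combined through the scalar Newton map
$n_f(t)=t-f(t)/f'(t)$ into a contraction factor that changes with $k$. To
reach a factor independent of $k$, they study the sign of $n_f$ and show that
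$|n_f(t)|/t^2$ increases. The shorter accounts in \cite{G,GO} take a
monotonicity property of this kind as a hypothesis, which must still be
verified in order to recover the theorem of \cite{FG}.

We use the convexity of $f'$ at the start instead, on the hypothesis. A
one-line inequality shows that the majorant condition holds on a whole ball
with a right-hand side that does not depend on the point. The contraction
factor is then constant from the outset, and no property of $n_f$ is required.
Moreover, only one quantity has to be compared with $f$, namely the error of
the exact Newton iterate. The passage to the inexact iterate is linear
algebra. The individual tools are classical, and their sources are given in
Section~\ref{sec:fin}. What is claimed as new is the shorter route.

Section~\ref{sec:not} fixes the notation and proves the linear algebra lemma.
The theorem is stated in Section~\ref{sec:main} and proved in
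Sections~\ref{sec:maj}--\ref{sec:proof}. Section~\ref{sec:sp} records two
special cases, and Section~\ref{sec:fin} compares the proof with the earlier
ones.

\subsection{Notations and an auxiliary result}\label{sec:not}

Fix any norm $\|\cdot\|$ on $\mathbb{R}^n$ and give matrices the induced
operator norm. We write $B(a,\delta)$ for the open ball with center $a$ and
radius $\delta$, and $\cond(T)=\|T\|\|T^{-1}\|$ for an invertible matrix $T$.

\begin{lemma}\label{lem:lin}
Let $J,M,P$ be invertible matrices, $y,r\in\mathbb{R}^n$ and $\theta\ge0$,
with
\[
\|M^{-1}J\|\le\omega_1,\quad \|M^{-1}J-I\|\le\omega_2,\quad
\|Pr\|\le\theta\|Py\|,\quad \theta\cond(PJ)\le\vartheta .
\]
If $MS=-y+r$, then for every $e\in\mathbb{R}^n$
\[
\|e+S\|\le\omega_1(1+\vartheta)\,\|e-J^{-1}y\|
+(\omega_1\vartheta+\omega_2)\,\|e\|.
\]
\end{lemma}

\begin{proof}
Put $v=e-J^{-1}y$, so that $y=J(e-v)$. Then
\[
\|J^{-1}r\|=\|(PJ)^{-1}Pr\|\le\theta\,\|(PJ)^{-1}\|\,\|PJ(e-v)\|
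\le\vartheta\,(\|e\|+\|v\|).
\]
Now take norms in the identity $e+S=(I-M^{-1}J)e+M^{-1}J\,(v+J^{-1}r)$.
\end{proof}

\section{Local convergence of inexact Newton-like methods}\label{sec:main}

The result to be proved is Theorem~4 of \cite{FG}. We have only added the
abbreviations $q$ and $\lambda$, and written $B_k$ for the matrix called
$B(x_k)$ there.

\begin{theorem}[Ferreira and Gon\c calves]\label{th:main}
Let $F:\Omega\to\mathbb{R}^n$ be continuously differentiable on the open set
$\Omega\subseteq\mathbb{R}^n$, and let $x_*\in\Omega$ be a zero of $F$ at
which $F'$ is invertible. Fix $R>0$ and put
$\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}$. Let
$f:[0,R)\to\mathbb{R}$ be a continuously differentiable function with
\begin{equation}\label{eq:maj}
\left\|F'(x_*)^{-1}\left[F'(x)-F'(x_*+\tau(x-x_*))\right]\right\|
\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
for all $x\in B(x_*,\kappa)$ and $\tau\in[0,1]$, and with
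\begin{itemize}
\item[\bf h1)] $f(0)=0$ and $f'(0)=-1$;
\item[\bf h2)] $f'$ convex and strictly increasing.
\end{itemize}
Let $0\le\vartheta<1$ and $0\le\omega_2<\omega_1$ satisfy
$\omega_1\vartheta+\omega_2<1$. Set $\nu:=\sup\{t\in[0,R):f'(t)<0\}$,
\[
q(t):=\frac{f(t)}{tf'(t)}-1,\qquad
\lambda(t):=\omega_1(1+\vartheta)\,q(t)+\omega_1\vartheta+\omega_2,
\qquad t\in(0,\nu),
\]
\[
\rho:=\sup\{t\in(0,\nu):\lambda(t)<1\},\qquad \sigma:=\min\{\kappa,\rho\}.
\]
Starting from $x_0\in B(x_*,\sigma)\setminus\{x_*\}$, consider the iteration
\begin{equation}\label{eq:it}
x_{k+1}=x_k+S_k,\qquad B_kS_k=-F(x_k)+r_k,\qquad k=0,1,\ldots,
\end{equation}
with any invertible matrices $B_k$, $P_k$, vectors $r_k$ and numbers
$\theta_k\ge0$ such that
\begin{gather*}
\|B_k^{-1}F'(x_k)\|\le\omega_1,\qquad \|B_k^{-1}F'(x_k)-I\|\le\omega_2,\\
\|P_kr_k\|\le\theta_k\|P_kF(x_k)\|,\qquad
\theta_k\cond(P_kF'(x_k))\le\vartheta .
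\end{gather*}
Then $\{x_k\}$ is well defined, stays in $B(x_*,\sigma)$ and converges to
$x_*$, with
\begin{equation}\label{eq:rate}
\|x_{k+1}-x_*\|\le\lambda(\|x_0-x_*\|)\,\|x_k-x_*\|,\qquad k=0,1,\ldots .
\end{equation}
\end{theorem}

``Well defined'' means that every $x_k$ lies in $\Omega$ and $F'(x_k)$ is
invertible, so that the conditions on step $k$ make sense. The hypotheses of
Theorem~\ref{th:main} are in force until the end of its proof.

\subsection{The majorant function}\label{sec:maj}

We first check that $\sigma>0$. Openness of $\Omega$ gives $\kappa>0$. As $f'$
is continuous and increasing with $f'(0)=-1$, we have $\nu>0$ and $f'<0$ on
$[0,\nu)$. When $t\downarrow0$, both $f(t)/t$ and $f'(t)$ tend to $-1$. Hence
$\lambda(t)\to\omega_1\vartheta+\omega_2<1$, and so $\rho>0$.

The next inequality is the only place where convexity is used.

\begin{proposition}\label{pr:inc}
If $0\le s\le t<R$ and $\tau\in[0,1]$, then
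$f'(s)-f'(\tau s)\le f'(t)-f'(\tau t)$.
\end{proposition}

\begin{proof}
The increment of a convex function over an interval does not decrease when the
interval is translated to the right. Translation by $h=\tau(t-s)$ takes
$[\tau s,s]$ to $[\tau t,s+h]$, and $s+h\le t$. Thus {\bf h2} gives
\[
f'(s)-f'(\tau s)\le f'(s+h)-f'(\tau t)\le f'(t)-f'(\tau t).\qedhere
\]
\end{proof}

\subsection{The majorant function and the nonlinear operator}\label{sec:op}

We now bound the error of the exact Newton iterate, with one constant for a
whole ball. The radius $t$ below is allowed to exceed $\kappa$.

\begin{lemma}\label{lem:newton}
Let $0<t<\nu$ and $x\in B(x_*,\kappa)$ with $\|x-x_*\|\le t$. Then $F'(x)$ is
invertible and
\[
\|x-x_*-F'(x)^{-1}F(x)\|\le q(t)\,\|x-x_*\|.
\]
\end{lemma}

\begin{proof}
Write $A=F'(x_*)^{-1}$, $J=F'(x)$ and $e=x-x_*$. By \eqref{eq:maj} and
Proposition~\ref{pr:inc},
\begin{equation}\label{eq:fixed}
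\|A[J-F'(x_*+\tau e)]\|\le f'(t)-f'(\tau t),\qquad \tau\in[0,1].
\end{equation}
For $\tau=0$ this reads $\|AJ-I\|\le f'(t)+1$, so by the triangle inequality
\begin{equation}\label{eq:low}
-f'(t)\,\|v\|\le\|AJv\|,\qquad v\in\mathbb{R}^n.
\end{equation}
Since $-f'(t)>0$, the matrix $J$ is injective and hence invertible. Take
$v=e-J^{-1}F(x)$. As $F(x_*)=0$, we have
$Jv=\int_0^1[J-F'(x_*+\tau e)]e\,d\tau$. Then \eqref{eq:low},
\eqref{eq:fixed} and $f(0)=0$ give
\[
-f'(t)\,\|v\|\le\|e\|\int_0^1[f'(t)-f'(\tau t)]\,d\tau
=\Big(f'(t)-\frac{f(t)}{t}\Big)\|e\|.
\]
Divide by $-f'(t)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}

\begin{proof}
Let $t_0=\|x_0-x_*\|$. Since $0<t_0<\rho$, the definition of $\rho$ provides
$t_1\in(t_0,\nu)$ with $\lambda(t_1)<1$. Put
$\mu=\min\{\lambda(t_0),\lambda(t_1)\}<1$.

Suppose that $\|x_k-x_*\|\le t_0$, as is the case for $k=0$. Then
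$x_k\in B(x_*,\sigma)\subset\Omega$, and Lemma~\ref{lem:newton} applies to
$x_k$ both with $t=t_0$ and with $t=t_1$. In particular $F'(x_k)$ is
invertible. Apply Lemma~\ref{lem:lin} to step $k$, with $J=F'(x_k)$, $M=B_k$,
$y=F(x_k)$ and $e=x_k-x_*$, and insert the better of the two bounds from
Lemma~\ref{lem:newton}. This yields
\[
\|x_{k+1}-x_*\|\le\mu\,\|x_k-x_*\|\le t_0 .
\]
By induction, all of this holds for every $k$. Convergence follows from
$\mu<1$, and \eqref{eq:rate} from $\mu\le\lambda(t_0)$.
\end{proof}

This completes the proof. Nothing in the rest of the paper is needed for it.

\begin{remark}\label{rem:weak}
Hypothesis {\bf h2} entered only through Proposition~\ref{pr:inc} and the fact
that $f'$ is nondecreasing, which is the case $\tau=0$ of that proposition.
So Theorem~\ref{th:main} remains true with {\bf h2} weakened to
\begin{itemize}
\item[\bf h2$'$)] $t\mapsto f'(t)-f'(\tau t)$ is nondecreasing for each
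$\tau\in[0,1]$.
\end{itemize}
The proof also works for maps between Banach spaces. The only change is that
the invertibility of $J$ in Lemma~\ref{lem:newton} comes from $\|AJ-I\|<1$ and
the Neumann series.
\end{remark}

With $\rho$ defined as above, monotonicity of $f'$ alone is not enough. Thus
some step in the role of Proposition~\ref{pr:inc} is unavoidable.

\begin{example}
Let $F(x)=-(x+9\arctan x)/10$ on $\Omega=\mathbb{R}$, with $x_*=0$ and $R=21$,
and let $f$ be the restriction of $F$ to $[0,R)$. Then {\bf h1} holds, $f'$ is
strictly increasing, and \eqref{eq:maj} is an equality because
$F'(x)=f'(|x|)$. Take $\omega_1=1$ and $\vartheta=\omega_2=0$. Then
\eqref{eq:it} is Newton's method, $x_{k+1}=-q(|x_k|)\,x_k$, and
\[
\lambda(t)=q(t)=\frac{1+9(\arctan t)/t}{1+9/(1+t^2)}-1 .
\]
From $\arctan 20<2$ we get $q(20)<1$, so $\sigma\ge20$. From $\arctan3>1$ we
get $q(3)>1$. Since $q(t)\to0$ as $t\downarrow0$, there is $c\in(0,3)$ with
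$q(c)=1$. The iterates starting at $c$ alternate between $c$ and $-c$.
\end{example}

\section{Special cases}\label{sec:sp}

The two results below are known. They show how explicit radii are read off
from $q$. Let $F$, $x_*$, $\vartheta$, $\omega_1$, $\omega_2$ be as in
Theorem~\ref{th:main}, with no majorant function assumed, and put
\[
a=\omega_1(1+\vartheta),\qquad b=1-\omega_1\vartheta-\omega_2,\qquad
\delta=\sup\{t>0:B(x_*,t)\subset\Omega\}.
\]
The inequality $\lambda(t)<1$ then reads $a\,q(t)<b$.

\subsection{Convergence under Lipschitz and H\"older-like conditions}

\begin{corollary}
Let $K>0$ and $0<p\le1$. Suppose that, for $x\in B(x_*,\delta)$ and
$\tau\in[0,1]$,
\[
\left\|F'(x_*)^{-1}[F'(x)-F'(x_*+\tau(x-x_*))]\right\|
\le K(1-\tau^p)\|x-x_*\|^p .
\]
Then the conclusions of Theorem~\ref{th:main} hold with
\[
q(t)=\frac{pKt^p}{(p+1)(1-Kt^p)},\qquad
\sigma=\min\Big\{\delta,\Big[\frac{(p+1)b}{K(pa+(p+1)b)}\Big]^{1/p}\Big\}.
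\]
\end{corollary}

\begin{proof}
Take $R=K^{-1/p}$ and $f(t)=Kt^{p+1}/(p+1)-t$, so that {\bf h1} holds and
$\nu=R$. Since $f'(t)-f'(\tau t)=K(1-\tau^p)t^p$, both \eqref{eq:maj} and
{\bf h2$'$} hold. Apply Remark~\ref{rem:weak} and solve $a\,q(t)<b$.
\end{proof}

The case $p=1$ contains the affine invariant Lipschitz result
\cite[Theorem~14]{FG}. For $p<1$ the function $f'$ is not convex, and the
radius is the one obtained in \cite{G,GO}.

\subsection{Convergence under a condition of Smale type}

\begin{corollary}
Let $F$ be twice continuously differentiable and $\gamma>0$. Suppose that
\begin{equation}\label{eq:gamma}
\|F'(x_*)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_*\|)^3}
\qquad\text{if }\ \|x-x_*\|<\min\{\delta,1/\gamma\}.
\end{equation}
Then the conclusions of Theorem~\ref{th:main} hold with
\[
q(t)=\frac{\gamma t}{2(1-\gamma t)^2-1},\qquad
\sigma=\min\Big\{\delta,\frac{a+4b-\sqrt{(a+4b)^2-8b^2}}{4b\gamma}\Big\}.
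\]
\end{corollary}

\begin{proof}
Take $R=1/\gamma$ and $f(t)=t/(1-\gamma t)-2t$, which satisfies {\bf h1} and
{\bf h2}. The right-hand side of \eqref{eq:gamma} is $f''(\|x-x_*\|)$, so
integration along the segment from $x_*+\tau(x-x_*)$ to $x$ gives
\eqref{eq:maj}. With $u=\gamma t$, the inequality $a\,q(t)<b$ on $(0,\nu)$
becomes $2bu^2-(a+4b)u+b>0$. This quadratic is positive at $u=0$ and negative
at $u=\gamma\nu=1-1/\sqrt2$, so $\gamma\rho$ is its smaller root.
\end{proof}

It is through \eqref{eq:gamma} that \cite[Sections 3.2 and 3.3]{FG} treat
analytic maps and, with $\gamma=1$, gradients of self-concordant functions.

\section{Final remarks}\label{sec:fin}

The proof in \cite{FG} passes through ten auxiliary statements, and the
present one through three. The following parts of the earlier argument, in the
numbering of \cite{FG}, are no longer needed.
\begin{itemize}
\item The map $n_f$, its sign, and the monotonicity of $1/|f'(t)|$,
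$|n_f(t)|/t^2$ and $|n_f(t)|/t$ (Propositions 6(iii), 6(iv) and 7, and
Corollary~8). The single inequality \eqref{eq:fixed} supplies both the
denominator of $q(t)$, at $\tau=0$, and its numerator, on averaging in $\tau$.
\item The inequality $\lambda<1$ on all of $(0,\rho)$ (the second assertion of
Proposition~9). One point $t_1$, given by the definition of a supremum,
suffices.
\item The majorization of the Newton step (Lemma~12), and the identities that
convert it and the linearization error into $n_f$ (in Lemma~13). Once the
residual is expressed through the Newton error $v$, the bound
$\|e-v\|\le\|e\|+\|v\|$ is all that is required.
\end{itemize}
The limit argument used in \cite{BF,G,GO} to prove convergence is not needed
either, and an iterate equal to $x_*$ requires no separate treatment.

The ingredients that remain come from earlier work. Inequality \eqref{eq:low}
is Banach's perturbation lemma written as a lower bound, and the integral
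formula for $Jv$ is the usual one; compare \cite[Lemmas 10 and 11]{FG}.
Lemma~\ref{lem:lin} isolates the algebra in the proof of
\cite[Lemma~13]{FG}. The idea of comparing $J^{-1}r$ with the Newton step goes
back to Ypma \cite{Y}, and the use of $\cond(PJ)$ to Morini \cite{M}.
Proposition~\ref{pr:inc} is a weak form of the monotonicity of
$[f'(t)-f'(\tau t)]/t$, which \cite{FG} applies to $n_f$ rather than to
\eqref{eq:maj}. The closest statement to Lemma~\ref{lem:newton} that we know
is \cite[Lemma~9]{F11}, where a bound at a larger radius is deduced from the
pointwise bound and an assumed monotonicity of $|n_f(t)|/t^{p+1}$.

Finally, the finer monotonicity properties of $n_f$ are used in
\cite{BF,FGO,G,GO} to obtain error bounds with a higher-order term. Those
bounds are not part of Theorem~\ref{th:main}, and we have not pursued them.

\end{document}
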